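\documentclass[11pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\im}{\mathrm{i}}
\newcommand{\pf}{\mathrm{PF}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{Bracketing the waves: a short proof of the uniform error bound\\
for asymmetric random periodic features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel can be estimated by passing dithered random projections of two signals through two periodic maps and taking the inner product of the results. The main theorem of Schellekens and Jacques bounds the error of this estimate uniformly over a compact set, even when the maps are discontinuous. We prove this bound in half a page, by applying Hoeffding's inequality to an upper envelope of the product of the two features. No Fourier series, convolution estimate or continuity of the kernel is needed, and the numerical constants improve.

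The original statement requires one correction. Its kernel smoothness constant may be taken to be the mean norm of the random frequency, and we then obtain the statement exactly. Its wording also allows a smaller, directional constant, for which we show that it is false, already for the Gaussian kernel. Multiplying that constant by $\sqrt{\pi d/2}$ in dimension $d$ repairs it, and this order of growth cannot be lowered. For unions of subspaces, which are the examples treated in the original work, we show that the announced dimension-free rates nevertheless hold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Random features replace the evaluation of a kernel by an inner product between two short vectors. The random Fourier features of Rahimi and Recht~\cite{RR} apply a complex exponential to $m$ random projections of a signal. Random periodic features~\cite{BRM} allow other periodic maps, such as a square wave, which produces one bit per projection. Schellekens and Jacques~\cite{SJ} studied the \emph{asymmetric} case, in which one signal goes through a map $f$ and the other through a map $g$. This gives an estimate $\wh\kappa_{f,g}$ of a kernel $\kappa_{f,g}$; the definitions are recalled in Sec.~\ref{sec:prelim}.

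Their main theorem~\cite[Prop.~5]{SJ} concerns a compact set $\Sigma\subset\bb R^d$ with entropy $\cl H_\eta(\Sigma)$, and maps $f,g$ with mean Lipschitz constants $L_f,L_g$. It asserts that, for $\epsilon>0$, the condition
\begin{equation}
\label{eq:hyp}
m\geq 128\,\epsilon^{-2}\,\cl H_{\epsilon/c}(\Sigma),\qquad c=4C_\Lambda\big(L_f+L_g+2\min(L_f,L_g)\big),
\end{equation}
implies
\begin{equation}
\label{eq:concl}
\bb P\Big[\sup_{\bs x,\bs y\in\Sigma}|\wh\kappa_{f,g}(\bs x,\bs y)-\kappa_{f,g}(\bs x,\bs y)|\leq\epsilon\Big]>1-3e^{-m\epsilon^2/64}.
\end{equation}
Here $C_\Lambda$ is a first moment of the distribution $\Lambda$ of the random frequencies. Our purpose is to give a short proof of this implication.

\paragraph{The idea of the proof:}
A covering argument usually controls the error at the centers of small balls, and then controls separately how the estimate and the kernel vary inside each ball. We instead replace each term of $\wh\kappa_{f,g}$ by its supremum over a pair of balls. These suprema are independent and bounded, so their average concentrates. They dominate the original terms at every point of the two balls, and mean smoothness says that the excess is small in expectation. These two facts are the whole proof.

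\paragraph{What is proved, and what cannot be:}
In~\cite[Eq.~(4)]{SJ}, $C_\Lambda$ is any number such that
\begin{equation}
\label{eq:weak}
\bb E_{\bs\omega\sim\Lambda}|\bs\omega^\top\bs a|\leq C_\Lambda\|\bs a\|_2\quad\text{for all }\bs a\in\bb R^d.
\end{equation}
The customary choice, mentioned there, is $C_\Lambda=\bb E\|\bs\omega\|_2$, and this is the quantity that the original argument actually requires. For this choice we prove that \eqref{eq:hyp} implies \eqref{eq:concl}, with the same constants, for every compact set and for complex, possibly discontinuous maps (Prop.~\ref{prop:main}). We do not prove the implication under \eqref{eq:weak} alone, because it is then \emph{false} (Prop.~\ref{prop:counter}). Under \eqref{eq:weak} alone, we prove it with $c$ multiplied by $\sqrt{\pi d/2}$, a factor that is optimal up to a universal constant (Cor.~\ref{cor:weak}). We also show that no such factor is needed for unions of subspaces (Prop.~\ref{prop:uos}).

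\subsection{Related work}

\paragraph{Uniform bounds for random features:}
The closest work is~\cite{SJ}, from which we take the setting, the notion of mean smoothness and its use through the dither. The proof given there relies on a Fourier expansion of the kernel, its expression through the correlation of $f$ and $g$, the Lipschitz continuity of that correlation, and a concentration bound for a fixed pair of signals. It then combines three events to control four error terms. We know of no other proof of this theorem. Mean smoothness is used again in~\cite{SJ2}, and uniform bounds for other quantized features appear in~\cite{ZKCS,DJ}. For Fourier features, which are smooth, the bound of~\cite{RR} was sharpened in~\cite{SuSc,SrSz}.

\paragraph{Bracketing:}
The method we use is classical. Reducing a uniform law of large numbers to finitely many envelopes is the bracketing argument of Blum~\cite{Blum} and DeHardt~\cite{DeHardt}; see~\cite[Thm~2.4.1]{VW}. Building the envelopes of a discontinuous family from a bound on its mean local oscillation is also standard~\cite{Andrews}. Our contribution is to observe that mean smoothness is such a bound, and that bracketing the product of the features makes the intermediate results of~\cite{SJ} unnecessary.

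\paragraph{Binary embeddings:}
For hyperplane tessellations, it is known that the entropy at one scale must be supplemented by a measure of the local size of the set~\cite{OR,DMS}. Our counterexample uses the same phenomenon as the lower bound of~\cite{DMS}: a Gaussian projection of a small high-dimensional ball contains a large ball. The idea of setting aside the few coordinates on which a perturbation is large, used in Prop.~\ref{prop:uos}, also comes from this literature.

\subsection{Paper organization}

Sec.~\ref{sec:prelim} contains the definitions, and Sec.~\ref{sec:main} the complete proof of the uniform bound. That proof uses nothing from the later sections. Sec.~\ref{sec:constant} determines what holds under \eqref{eq:weak} alone, and Sec.~\ref{sec:quant} treats the one-bit application.

\subsection{Notations}

We write $\bb B^d$ for the closed Euclidean unit ball, and $\Re z$ and $z^*$ for the real part and the conjugate of $z\in\bb C$. Logarithms are natural. The constants $L_f,L_g,C_\Lambda,M_\Lambda$ only serve as upper bounds, and we take them positive and finite. The letters $C,C'$ stand for positive universal constants.

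\section{Preliminaries}
\label{sec:prelim}

\subsection{Signals and periodic maps}

Signals belong to a nonempty compact set $\Sigma\subset\bb R^d$. An \emph{$\eta$-net} of $\Sigma$ is a subset $\cl G\subset\Sigma$ such that every point of $\Sigma$ is at distance at most $\eta$ from a point of $\cl G$. The least size of an $\eta$-net is $\cl C_\eta(\Sigma)$, and $\cl H_\eta(\Sigma):=\log\cl C_\eta(\Sigma)$. Both are nonincreasing in $\eta$.

As in~\cite{SJ}, $\pf$ is the class of measurable $2\pi$-periodic maps $f:\bb R\to\bb C$ with zero mean and $|f|\leq1$. (The zero mean will play no role.)

\begin{definition}[Mean smoothness~\cite{SJ}]
Let $\osc_f(t,\delta):=\sup_{|r|\leq\delta}|f(t+r)-f(t)|$. A map $f\in\pf$ is \emph{mean smooth} with constant $L_f$ if, for $0<\delta\leq\pi$,
\begin{equation}
\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}\osc_f(t,\delta)\,\mathrm dt\leq L_f\,\delta.
\end{equation}
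\end{definition}

By periodicity, $\osc_f(t,\delta)=\osc_f(t,\pi)$ for $\delta\geq\pi$. Hence \eqref{eq:mean} holds for all $\delta\geq0$.

\subsection{Random periodic features}

Let $\bs\omega_1,\dots,\bs\omega_m$ be drawn from a probability distribution $\Lambda$ on $\bb R^d$, and let the dithers $\xi_1,\dots,\xi_m$ be uniform on $[0,2\pi)$, all these variables being independent. The features of a signal $\bs x$ are the numbers $m^{-1/2}f(\bs\omega_j^\top\bs x+\xi_j)$. For $f,g\in\pf$, we set
\[
Z_j(\bs x,\bs y):=f(\bs\omega_j^\top\bs x+\xi_j)\,g^*(\bs\omega_j^\top\bs y+\xi_j).
\]
The inner product of the features, the expected kernel and the uniform error are
\[
\wh\kappa_{f,g}:=\frac1m\sum_{j=1}^mZ_j,\qquad
\kappa_{f,g}:=\bb EZ_1,\qquad
\err(\Sigma):=\sup_{\bs x,\bs y\in\Sigma}|\wh\kappa_{f,g}(\bs x,\bs y)-\kappa_{f,g}(\bs x,\bs y)|.
\]

\section{Approximation error analysis}
\label{sec:main}

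The only result we quote in this section is Hoeffding's inequality~\cite{Hoeffding}: if $U_1,\dots,U_m$ are i.i.d.\ with values in $[-1,1]$, then $\bb P[\frac1m\sum_jU_j>\bb EU_1+t]\leq e^{-mt^2/2}$ for every $t>0$.

\begin{proposition}[Uniform kernel approximation error]
\label{prop:main}
Let $\Sigma\subset\bb R^d$ be compact, let $f,g\in\pf$ be mean smooth with constants $L_f,L_g$, and let $M_\Lambda\geq\bb E_{\bs\omega\sim\Lambda}\|\bs\omega\|_2$. For all $m\geq1$ and $\epsilon>0$,
\begin{equation}
\label{eq:main}
\bb P[\err(\Sigma)>\epsilon]\leq6\,\cl C_\eta(\Sigma)^2\,e^{-m\epsilon^2/18},\qquad\text{where }\eta:=\frac{\epsilon}{4M_\Lambda(L_f+L_g)}.
\end{equation}
In particular, \eqref{eq:hyp} with $C_\Lambda=M_\Lambda$ implies \eqref{eq:concl}.
\end{proposition}

\begin{proof}
Cover $\Sigma$ by $\cl C_\eta(\Sigma)$ balls of radius $\eta$. For two such balls $A,B$ (possibly equal) and a sixth root of unity $\zeta$, define the envelopes
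\[
U_j:=\sup_{\bs x'\in A,\ \bs y'\in B}\Re[\zeta Z_j(\bs x',\bs y')],\qquad j=1,\dots,m.
\]
They are i.i.d.\ random variables\footnote{Measurability is automatic. The supremum is that of $\Re[\zeta f(u)g^*(v)]$ over a closed rectangle. Over each relatively open face of the rectangle, it is a lower semicontinuous function of the endpoints and of the values of $f$ and $g$ at these endpoints. A similar argument applies to $\osc_f$.} in $[-1,1]$. By Hoeffding's inequality and a union bound, outside an event of probability at most $6\,\cl C_\eta(\Sigma)^2e^{-m\epsilon^2/18}$, every triple $(A,B,\zeta)$ satisfies
\begin{equation}
\label{eq:event}
\frac1m\sum_{j=1}^mU_j\leq\bb EU_1+\frac\epsilon3.
\end{equation}

Fix any $\bs x\in A$ and $\bs y\in B$. Moving a point inside its ball changes its inner product with $\bs\omega_1$ by at most $\delta:=2\eta\|\bs\omega_1\|_2$. Since $|f|,|g|\leq1$,
\[
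U_1\leq\Re[\zeta Z_1(\bs x,\bs y)]+\osc_f(\bs\omega_1^\top\bs x+\xi_1,\delta)+\osc_g(\bs\omega_1^\top\bs y+\xi_1,\delta).
\]
Given $\bs\omega_1$, each of the two phases is uniform modulo $2\pi$. Averaging over $\xi_1$ with \eqref{eq:mean}, and then over $\bs\omega_1$, gives the deterministic inequality
\begin{equation}
\label{eq:bias}
\bb EU_1\leq\Re[\zeta\kappa_{f,g}(\bs x,\bs y)]+2\eta M_\Lambda(L_f+L_g)=\Re[\zeta\kappa_{f,g}(\bs x,\bs y)]+\frac\epsilon2.
\end{equation}

By construction, $\Re[\zeta\wh\kappa_{f,g}(\bs x,\bs y)]\leq\frac1m\sum_jU_j$. Therefore \eqref{eq:event} and \eqref{eq:bias} show that, for all $\bs x,\bs y\in\Sigma$, the error $z=\wh\kappa_{f,g}(\bs x,\bs y)-\kappa_{f,g}(\bs x,\bs y)$ satisfies $\Re[\zeta z]\leq\frac56\epsilon$ for all six roots $\zeta$. One of them gives $\Re[\zeta z]\geq|z|\cos\frac\pi6\geq\frac56|z|$. Thus $|z|\leq\epsilon$, which proves \eqref{eq:main}.

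Finally, assume \eqref{eq:hyp} with $C_\Lambda=M_\Lambda$, and put $p=e^{-m\epsilon^2/64}$. We may suppose that $p\leq\frac13$, since otherwise \eqref{eq:concl} is trivial. As $\eta\geq\epsilon/c$, we have $\cl C_\eta(\Sigma)^2\leq1/p$. Also $e^{-m\epsilon^2/18}\leq p^3$. The bound \eqref{eq:main} is thus at most $6p^2<3p$.
\end{proof}

The saving comes from \eqref{eq:bias}, which compares the envelope with the kernel at the pair $(\bs x,\bs y)$ itself. The centers of the balls never appear, so there is nothing to transfer from them to other points. The roots of unity serve only to handle complex values; for real $f$ and $g$, the signs $\zeta=\pm1$ suffice.

\begin{remark}
As $U_1-\Re[\zeta Z_1]\leq2$, the term $2\eta M_\Lambda(L_f+L_g)$ in \eqref{eq:bias} can be replaced by $\bb E\min\{2,\,2\eta(L_f+L_g)\|\bs\omega_1\|_2\}$. So \eqref{eq:main} holds for any $\eta$ that makes this expectation at most $\epsilon/2$. By dominated convergence, such an $\eta>0$ exists for every $\Lambda$. This includes the Cauchy frequencies of the Laplace kernel, which have no first moment.
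\end{remark}

\section{The kernel smoothness constant}
\label{sec:constant}

We now explain why Prop.~\ref{prop:main} is stated with $\bb E\|\bs\omega\|_2$, and what remains true when only the directional condition \eqref{eq:weak} is available.

\subsection{The initial statement}

The proof in~\cite{SJ} bounds the quantity
\[
\bb E\sup_{\|\bs r\|_2\leq\eta}|f(\bs\omega^\top\bs x+\bs\omega^\top\bs r+\xi)-f(\bs\omega^\top\bs x+\xi)|
\]
by $L_f\eta C_\Lambda$. To do so, it applies \eqref{eq:mean} with $\delta=|\bs\omega^\top\bs r|$, and then \eqref{eq:weak}. However, $\bs r$ is the variable of the supremum and cannot be held fixed. The correct radius is $\delta=\eta\|\bs\omega\|_2$, which gives $L_f\eta\,\bb E\|\bs\omega\|_2$. The next result shows that no other argument can close this gap.

\begin{proposition}[Failure under the directional condition]
\label{prop:counter}
Let $f(t)=g(t)=e^{\im t}$ and $\Lambda=\cl N(\bs0,\bs I_d)$, so that \eqref{eq:weak} and \eqref{eq:mean} hold with $C_\Lambda=L_f=L_g=1$. Fix any $m\geq1$, and let $\Sigma_d:=2\pi\sqrt{m/d}\;\bb B^d$. Then $\bb P[\err(\Sigma_d)>1]\to1$ as $d\to\infty$.
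\end{proposition}

\begin{proof}
Let $\bs\Omega=(\bs\omega_1,\dots,\bs\omega_m)\in\bb R^{d\times m}$. By the law of large numbers, $\frac1d\bs\Omega^\top\bs\Omega\to\bs I_m$ in probability. So, with probability tending to one, all eigenvalues of $\bs\Omega^\top\bs\Omega$ are at least $d/4$. In that case, with $\bs1=(1,\dots,1)^\top$, the vector $\bs x:=\pi\bs\Omega(\bs\Omega^\top\bs\Omega)^{-1}\bs1$ satisfies
\[
\bs\Omega^\top\bs x=\pi\bs1,\qquad\|\bs x\|_2^2=\pi^2\,\bs1^\top(\bs\Omega^\top\bs\Omega)^{-1}\bs1\leq4\pi^2m/d.
\]
Hence $\bs x\in\Sigma_d$ and $\wh\kappa_{f,g}(\bs x,\bs0)=\frac1m\sum_je^{\im\bs\omega_j^\top\bs x}=-1$, whereas $\kappa_{f,g}(\bs x,\bs0)=e^{-\|\bs x\|_2^2/2}>0$.
\end{proof}

Take $\epsilon=1$ and $m=128$ in this example. Then $c=16$, and $\cl H_{1/16}(\Sigma_d)=0$ for large $d$, so \eqref{eq:hyp} holds. The conclusion \eqref{eq:concl} would give a success probability above $1-3e^{-2}>\frac12$, while the true probability tends to zero. Moreover, $m$ is arbitrary in Prop.~\ref{prop:counter} and the radius of $\Sigma_d$ tends to zero. Changing the numerical constants, or adding a constant to the entropy, therefore does not help.

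\subsection{Alternative bounds under the directional condition}

For general compact sets, the required correction is a factor of order $\sqrt d$ in the covering radius.

\begin{corollary}[Optimal correction of the covering radius]
\label{cor:weak}
Let $\Sigma,f,g$ be as in Prop.~\ref{prop:main}, and assume only \eqref{eq:weak}. If $c$ is replaced by $Kc$ with $K=\sqrt{\pi d/2}$, then \eqref{eq:hyp} implies \eqref{eq:concl}. For all large $d$, this assertion is false for every $0<K\leq\sqrt d/1200$.
\end{corollary}

\begin{proof}
Let $\bs\gamma\sim\cl N(\bs0,\bs I_d)$ be independent of $\bs\omega\sim\Lambda$. Then
\[
\sqrt{2/\pi}\;\bb E\|\bs\omega\|_2=\bb E|\bs\omega^\top\bs\gamma|\leq C_\Lambda\,\bb E\|\bs\gamma\|_2\leq C_\Lambda\sqrt d,
\]
so Prop.~\ref{prop:main} applies with $M_\Lambda=\sqrt{\pi d/2}\,C_\Lambda$. If $K\leq\sqrt d/1200$, then $2\pi\sqrt{128/d}\leq1/(16K)$. The example above thus has $\cl H_{1/(16K)}(\Sigma_d)=0$, and remains a counterexample.
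\end{proof}

The examples in~\cite[Secs.~4 and~6]{SJ} use \eqref{eq:weak} to obtain rates for unions of subspaces that do not involve the ambient dimension. These rates are correct, and the same envelopes prove them.

We need one further textbook fact~\cite[Thm~12.5 and Ch.~13]{DGL}. Consider the sets $\{h>0\}\subset\bb R^d$, where $h$ ranges over a union of $S$ vector spaces of affine functions, each of dimension at most $k$, and let $m>2k$. By the Vapnik--Chervonenkis inequality and Sauer's lemma, for $\tau>0$ and outside an event of probability at most
\begin{equation}
\label{eq:vc}
8S\,(em/k)^k\,e^{-m\tau^2/32},
\end{equation}
the fraction of the $\bs\omega_j$ lying in each of these sets is within $\tau$ of its $\Lambda$-measure.

\begin{proposition}[Dimension-free bound for unions of subspaces]
\label{prop:uos}
Let $V\subset\bb R^d$ be a union of $S$ subspaces of dimension at most $s$, with $s\geq1$, and let $\Sigma=V\cap\bb B^d$. Let $f,g\in\pf$ be mean smooth, put $L=L_f+L_g$, and assume only \eqref{eq:weak}. If $0<\epsilon\leq1$ and
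\begin{equation}
\label{eq:uos}
m\geq C\epsilon^{-2}\Big(s\log\frac{2+C_\Lambda L}{\epsilon}+\log S\Big),
\end{equation}
then $\err(\Sigma)\leq\epsilon$ with probability at least $1-14e^{-m\epsilon^2/C'}$.
\end{proposition}

\begin{proof}
Set $\delta=\epsilon/(8L)$, $\tau=\epsilon/64$ and $\eta=\tau\delta/C_\Lambda$. Apply Markov's inequality with \eqref{eq:weak}, and then the fact above to the functions $\bs\omega\mapsto\pm\bs\omega^\top\bs r-\delta$, with $k=s+1$. Outside an event of probability at most \eqref{eq:vc}, all $\bs r\in V\cap\eta\bb B^d$ satisfy
\begin{equation}
\label{eq:outliers}
\Lambda\{\bs\omega:|\bs\omega^\top\bs r|>\delta\}\leq\tau,\qquad\tfrac1m\,\#\{j:|\bs\omega_j^\top\bs r|>\delta\}\leq3\tau.
\end{equation}

Let $\cl G$ be the union of smallest $\eta$-nets of the unit balls of the $S$ subspaces. The usual volume bound gives $|\cl G|\leq S(1+2/\eta)^s$. For $\bs a,\bs b\in\cl G$ and $\zeta^6=1$, define
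\[
U_j:=\sup_{|u|,|v|\leq\delta}\Re\big[\zeta f(\bs\omega_j^\top\bs a+\xi_j+u)\,g^*(\bs\omega_j^\top\bs b+\xi_j+v)\big].
\]
Outside an event of probability at most $6|\cl G|^2e^{-m\epsilon^2/18}$, inequality \eqref{eq:event} holds for all $(\bs a,\bs b,\zeta)$.

Given $\bs x,\bs y\in\Sigma$, choose $\bs a,\bs b\in\cl G$ such that $\bs x-\bs a$ and $\bs y-\bs b$ lie in $V\cap\eta\bb B^d$. Let $I_j=1$ if $|\bs\omega_j^\top(\bs x-\bs a)|>\delta$ or $|\bs\omega_j^\top(\bs y-\bs b)|>\delta$, and $I_j=0$ otherwise. By \eqref{eq:outliers}, $\bb EI_1\leq2\tau$ and $\frac1m\sum_jI_j\leq6\tau$. For either value of $I_j$,
\[
-2I_j\leq U_j-\Re[\zeta Z_j(\bs x,\bs y)]\leq\osc_f(\bs\omega_j^\top\bs x+\xi_j,2\delta)+\osc_g(\bs\omega_j^\top\bs y+\xi_j,2\delta)+2I_j.
\]
Average the left inequality over $j$, take expectations in the right one, and use \eqref{eq:event}. This gives
\[
\Re\big[\zeta(\wh\kappa_{f,g}-\kappa_{f,g})(\bs x,\bs y)\big]\leq12\tau+\tfrac\epsilon3+2L\delta+4\tau=\tfrac56\epsilon.
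\]
As in Prop.~\ref{prop:main}, it follows that $\err(\Sigma)\leq\epsilon$.

It remains to add the two failure probabilities. We have $2/\eta=1024\,C_\Lambda L/\epsilon^2$, and $t\mapsto t^{-1}\log(et)$ decreases for $t\geq1$. For $C$ large enough, \eqref{eq:uos} therefore gives $m>2k$, $2\log|\cl G|\leq m\epsilon^2/36$ and $\log S+k\log(em/k)\leq m\tau^2/64$. The sum is then at most $6e^{-m\epsilon^2/36}+8e^{-m\tau^2/64}$.
\end{proof}

For $C_\Lambda=1$ and $L\geq1$, we have $2+C_\Lambda L\leq4L$, so \eqref{eq:uos} yields the rate announced in~\cite[Sec.~4]{SJ}.

\section{Semi-quantized random Fourier features}
\label{sec:quant}

The motivating case of~\cite{SJ} pairs the square wave $q=\sign\circ\cos$ with the cosine. The target is the kernel $\kappa(\bs x,\bs y):=\bb E_{\bs\omega\sim\Lambda}\cos(\bs\omega^\top(\bs x-\bs y))$ of the unquantized features.

\begin{corollary}[Uniform error with one quantized signal]
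\label{cor:quant}
Let $\Sigma$ be compact, $M_\Lambda\geq\bb E\|\bs\omega\|_2$, $\epsilon>0$ and $\eta=\epsilon/((8+2\pi)M_\Lambda)$. Then
\[
\bb P\Big[\sup_{\bs x,\bs y\in\Sigma}\big|\tfrac\pi2\wh\kappa_{q,\cos}(\bs x,\bs y)-\kappa(\bs x,\bs y)\big|>\epsilon\Big]\leq6\,\cl C_\eta(\Sigma)^2\,e^{-2m\epsilon^2/(9\pi^2)}.
\]
\end{corollary}

\begin{proof}
The oscillation $\osc_q(t,\delta)$ is at most $2$, and it vanishes unless $t$ is within $\delta$ of a jump of $q$. There are two jumps per period, so we may take $L_q=4/\pi$. We may also take $L_{\cos}=1$. The identity $\frac1{2\pi}\int_0^{2\pi}q(t)\cos(t-u)\,\mathrm dt=\frac2\pi\cos u$ gives $\kappa_{q,\cos}=\frac2\pi\kappa$. Now apply \eqref{eq:main} with $2\epsilon/\pi$ in place of $\epsilon$.
\end{proof}

For the Gaussian kernel with unit bandwidth and $s$-sparse signals in $\bb B^d$, we can use Prop.~\ref{prop:uos} instead, with $C_\Lambda=1$ and $S=\binom ds\leq(ed/s)^s$. It shows that $m\geq C\epsilon^{-2}s\log\frac{ed}{s\epsilon}$ features suffice, as announced in~\cite[Sec.~6]{SJ}.

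\section{Conclusion}

The uniform error bound for asymmetric random periodic features follows from one family of envelopes and Hoeffding's inequality. Its covering radius is governed by the mean norm of the frequencies. Replacing this norm by a directional moment costs a factor of order $\sqrt d$ for general compact sets, while for unions of subspaces the dimension-free rates are preserved. We leave open the description of all the sets for which they are.

\end{document}
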